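# A Necessary and Sufficient Condition for Consistent Kernel Estimation in a Class of Nonparametric Multivariate VARCH-Models

Claude

*Autonomous unpublished manuscript*

**Abstract:**
This paper determines when the conditional covariance functions of a nonparametric VARCH(q,m)-model can be estimated consistently if stationarity is not assumed. The innovations have a positive continuous density, bounded marginal densities and finite fourth moments. Each volatility function is a monotone, convex, homogeneous function of the squared lags plus a positive remainder of lower order. The pattern of spillovers is arbitrary. Unless the system is explosive, it is found in a given cube at time $t$ with probability of exact order $t^{-\theta}$. On the boundary of stationarity, $\theta$ is the lower tail exponent of a Brownian last-passage time. For continuous volatility functions, the kernel estimator is uniformly consistent on cubes if $\theta\le1$. If $\theta>1$, or if the system is explosive, no estimator is consistent. Under additional smoothness, moment and regularity conditions we obtain the minimax rate.

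JEL Classification Numbers: C14, C32.
Keywords: VARCH-model, kernel estimation, null recurrence, last-passage percolation.

# Chapter 1. Introduction

Cron(1995) proved that a kernel estimator of conditional variances and covariances is uniformly consistent in a nonparametric VARCH-model whose matrix of Lipschitz constants has spectral radius below one. That condition produces a stationary solution. A kernel estimator needs less than stationarity, and the question remains for which models the covariance functions can be learned at all. We give a necessary and sufficient condition for models whose volatility functions have a homogeneous leading term in the sense of (A.3) below.

Let $d=qm$ and $x(t)=(\eta(t-1)',\dots,\eta(t-q)')'$. The returns of $m$ assets follow

$$\eta_i(t)=\epsilon_i(t)\,h_i^{1/2}(x(t)),\qquad i=1,\dots,m,\quad t\ge1,\tag{1.1}$$

from a fixed starting point $x(1)$. The conditional covariances $m_{i,j}(x)=E\{\epsilon_i\epsilon_j\}\,h_i^{1/2}(x)h_j^{1/2}(x)$ are estimated by

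$$\hat m_{i,j,T}(x)=\frac{\sum_{t\le T}\eta_i(t)\eta_j(t)\,K((x-x(t))/\gamma_T)}{\sum_{t\le T}K((x-x(t))/\gamma_T)}.\tag{1.2}$$

On a fixed cube, and for a compactly supported kernel, this is Cron's estimator with a sufficiently large truncation constant.

The leading terms split the system into blocks, each with a Lyapunov exponent. A block is *critical* if its exponent is zero. The spillovers and covariances among the critical blocks determine a number $\theta$. We show that consistent estimation is possible if and only if $\theta\le1$, and that the effective sample size is then

$$\Lambda_T=\sum_{t\le T}t^{-\theta}.$$

For a system without positive Lyapunov exponents this has the following consequences.

* With independent innovation components, estimation is possible exactly when there is at most one critical block, or there are two and neither spills over into the other.
* For two critical assets with one lag, let $\Gamma$ be the covariance matrix of $(\log\epsilon_1^2,\log\epsilon_2^2)$. Without spillovers in the leading terms, the condition is $\Gamma_{12}\ge0$. A one-way spillover from asset 1 to asset 2, however small, changes it to $\Gamma_{12}\ge\Gamma_{11}/2$.
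* For a chain of $\ell$ critical assets with one lag and i.i.d. innovation components, $\theta=\ell(\ell+1)/4$.

Bougerol and Picard(1992) characterized stationarity of linear GARCH-models by a negative Lyapunov exponent. Francq and Zakoïan(2012) studied what remains estimable in the nonstationary GARCH(1,1)-model. Karlsen and Tjøstheim(2001) and Gao, Kanaya, Li and Tjøstheim(2015) developed kernel estimation for null recurrent chains, taking the recurrence and its index as assumptions. The main work here is to decide recurrence and to find the index.

Critical affine recursions are known to be recurrent for scalar coefficients (Babillot, Bougerol and Elie(1997)), for positive matrices (Brofferio, Peigné and Pham(2021)), and for several further classes of matrices (Aoun, Brofferio and Peigné(2024)). The diagonal case is analogous to the multivariate Lindley process. Cygan and Kloas(2018) and Peigné and Woess(2021) treated that process by time reversal and exit times from cones, and the condition $\Gamma_{12}\ge0$ is known there. To our knowledge, no criterion was available for a general reducible pattern, even with linear volatility functions. There the time-reversed process is both reflected and killed, so the results of Denisov and Wachtel(2015) on walks in cones do not apply. We do use their idea of comparison with Brownian motion by strong approximation.

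Chapter 2 determines the return probabilities and computes $\theta$ in examples. We have no closed formula for $\theta$ in general. Chapter 3 contains the statistical results. Chapter 4 shows that $\theta$ also governs stable models close to the boundary.

# Chapter 2. The VARCH(q,m)-model without stationarity

## 2.1 Basic assumptions

We write $|\cdot|$ for the maximum norm, $\|\cdot\|_r$ for the $L_r$-norm and $\mathbf 1$ for a vector of ones. Vector inequalities hold componentwise. Positive constants $c,C$ may change from line to line. *Dyadic* means a power of two. A function on $\mathbb R_+^d$ is called *sublinear* if it is nonnegative, nondecreasing, positively homogeneous of degree one and subadditive.

**(A.1)** *The $\epsilon(t)$ are i.i.d. with $E\epsilon_i=0$, $E\epsilon_i^2=1$ and $E\epsilon_i^4<\infty$.*

**(A.2)** *$\epsilon(t)$ has a continuous, strictly positive density on $\mathbb R^m$, and its marginal densities are bounded.*

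**(A.3)** *The $h_i$ are measurable. There are sublinear functions $g_i$ and constants $L\ge1$, $\beta\in[0,1)$ such that, with $u=(x_1^2,\dots,x_d^2)$,*
$$g_i(u)+L^{-1}\le h_i(x)\le g_i(u)+L(1+g_i(u))^\beta\qquad\text{for all }x\in\mathbb R^d.$$

Linear forms with nonnegative coefficients and maxima of such forms are sublinear. The remainder $h_i-g_i$ may depend on all assets and on their signs. Unlike Cron's assumptions, (A.3) prescribes the behaviour at infinity, but it does not restrict the size of the $g_i$.

**Blocks.** For a map $\Phi:\mathbb R_+^d\to\mathbb R_+^d$ with sublinear components, put $[\Phi]_{ij}=\Phi_i(e_j)$, where $e_j$ is the $j$-th unit vector. If $[\Phi]_{ij}=0$, then $\Phi_i$ does not depend on $u_j$. Compositions satisfy

$$\max_k[\Phi]_{ik}[\Phi']_{kj}\le[\Phi\Phi']_{ij}\le\sum_k[\Phi]_{ik}[\Phi']_{kj}.\tag{2.1}$$

The leading part of (1.1) squared is

$$M_t(u)=\big(\epsilon_1^2(t)g_1(u),\dots,\epsilon_m^2(t)g_m(u),u_1,\dots,u_{d-m}\big).$$

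Let $A=E[M_t]$. Up to the order of coordinates, this is Cron's matrix of Lipschitz constants for the $g_i$. There are finitely many zero patterns, so we can fix $p\ge q$ such that $A^p$ and $A^{2p}$ have the same pattern. The relation $(A^p)_{ij}>0$ is then transitive.

The *blocks* are the classes of mutually related indices among those with $(A^p)_{ii}>0$. For blocks $a,b$ we write $a\succeq b$ if $(A^p)_{ij}>0$ for $i\in a$, $j\in b$. This partial order says that $b$ spills over into $a$.

Let $G=M_p\cdots M_1$. Let $w$ be the image of $0$ under the same $p$ steps with $g_i+1$ in place of $g_i$. Take i.i.d. copies $(G_n,w_n)$, and let $\mathcal G_n$ be the $\sigma$-field generated by the innovations in the first $n$ copies. Put

$$\Phi_{k,n}=G_{k+1}\cdots G_n,\qquad S_b(k,n)=\log\max_{i,j\in b}[\Phi_{k,n}]_{ij},\qquad \lambda_b=\lim_n\frac{ES_b(0,n)}n,$$

where $\Phi_{n,n}$ is the identity. Let $\ell$ be the number of critical blocks, that is, of blocks with $\lambda_b=0$. Let $S\in\mathbb R^\ell$ collect their $S_b$, and let

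$$\Gamma=\lim_n n^{-1}\operatorname{Cov}S(0,n)\qquad(n\text{ dyadic}).$$

These limits exist by Lemma 1.

**The exponent.** For $y\in\mathbb R^\ell$ and a continuous or step path $z$ in $\mathbb R^\ell$ with $z(0)=0$, define

$$D_b(y,z;t)=\inf\Big\{y_{a_0}-\sum_{i=0}^k\big(z_{a_i}(t_{i+1})-z_{a_i}(t_i)\big)\Big\}.\tag{2.2}$$

The infimum is over chains of critical blocks $a_0\succeq\dots\succeq a_k=b$ and times $0=t_0\le\dots\le t_{k+1}=t$. Let $B$ be Brownian motion with covariance $\Gamma$, and consider the last-passage time

$$W=-\inf_{t\le1}\min_bD_b(0,B;t).$$

We put $\theta=\infty$ if some $\lambda_b>0$, and $\theta=0$ if all $\lambda_b<0$. In the remaining case,

$$\theta=\lim_{r\downarrow0}\frac{\log P(W<r)}{2\log r}.\tag{2.3}$$

By Lemma 4 this limit exists and lies in $[\frac12,\infty)$.

The following properties are immediate from (2.2).

* **(D1)** $D(y,z;t+t')=D\big(D(y,z;t),\,z(t+\cdot)-z(t);\,t'\big)$.
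* **(D2)** $D$ is nondecreasing in $y$ and commutes with adding multiples of $\mathbf 1$ to $y$. It is concave and positively homogeneous in $(y,z)$. Moreover, $|D(y,z;t)-D(y',z';t)|\le|y-y'|+2\ell\sup_{[0,t]}|z-z'|$.
* **(D3)** $D(y,z;t)\le y-z(t)$, and $D$ takes values in the cone $\mathcal C=\{y:y_b\le y_a\text{ whenever }a\succeq b\}$. If $y-z$ stays in $\mathcal C$, then $D=y-z$.

## 2.2 Recurrence theory

Assumptions (A.1)–(A.3) are in force from now on. Let $\zeta_n$ be one plus the sum of $|\log\epsilon_i^2(t)|$ over the innovations in $G_n$. All moments of $\zeta_n$ are finite. The logarithms of the nonzero entries of $[G_n]$, and of all entries of $w_n$, are $O(\zeta_n)$.

**Lemma 1**
*For $k<n<n'$ and $i,j\in b$,*
$$\big|\log[\Phi_{k,n}]_{ij}-S_b(k,n)\big|\le C(\zeta_{k+1}+\zeta_n),\tag{2.4}$$
$$|S_b(k,n')-S_b(k,n)-S_b(n,n')|\le C(\zeta_{k+1}+\zeta_n+\zeta_{n+1}+\zeta_{n'}).\tag{2.5}$$
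*The limits $\lambda_b$ and $\Gamma$ exist, and $\|S_b(0,n)-n\lambda_b\|_r\le C_r\sqrt n$ for all $r$. The matrix $\Gamma$ is positive definite. It is diagonal if the components of $\epsilon(t)$ are independent.*

**Proof:**
For $n=k+1$, (2.4) is clear. Otherwise apply (2.1) to $G_{k+1}\Phi_{k+1,n-1}G_n$. By transitivity only intermediate indices in $b$ contribute, and the two outer factors have all their entries in $b\times b$ positive. This gives (2.4). Together with (2.1) it gives (2.5).

By (2.5), the means are additive up to a bounded error. Hence $ES_b(0,n)=n\lambda_b+O(1)$.

We next use a dyadic decomposition familiar for almost additive cocycles (cf. Mathieu and Sisto(2020)). Halve $[0,n]$ repeatedly. The additivity defects arising at one level are independent and have bounded moments. Apply the Marcinkiewicz–Zygmund inequality at each level and sum. For dyadic $k\le n$, with a bar denoting centring, this gives

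$$\Big\|\bar S_b(0,n)-\sum_{j\le n/k}\bar S_b((j-1)k,jk)\Big\|_r\le C_r\sqrt{n/k}.\tag{2.6}$$

The case $k=1$ yields the moment bound for dyadic $n$, and binary expansion extends it to all $n$. The case $r=2$ shows that $\Gamma$ exists and that $k^{-1}\operatorname{Cov}S(0,k)=\Gamma+O(k^{-1/2})$.

View $G_n$ as a network with $p$ layers whose edges are the nonzero entries of $A$. Say that a variable $\epsilon_i^2(t)$ *belongs to* $b$ if it lies on a path from $b$ to $b$. Then $S_b$ depends only on variables belonging to $b$. No variable belongs to two blocks, since these would then be mutually related. This proves the statement on independent components.

Now let $v\in\mathbb R^\ell$ with $v_b\ne0$. On a stretch of $k$ consecutive maps compare two configurations. In the first, all squared innovations equal 1. In the second, those belonging to $b$ equal 2 instead. Since $p\ge q$, the restriction of each map to $b$ at least doubles. So $S_b$ over the stretch grows by at least $k\log2$, and the other components of $S$ do not change.

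Near both configurations the $\zeta_j$ of the stretch are bounded independently of $k$. By (2.5), $E\{v'S(0,n)\mid\text{stretch}\}$ equals there $v'S(\text{stretch})$ plus a constant plus $O(1)$. Neighbourhoods of both configurations have positive probability. For a large fixed $k$, this conditional expectation therefore has variance at least $c$, whatever $n$ and the position of the stretch. Centred conditional expectations given disjoint stretches are orthogonal. Hence $\operatorname{Var}v'S(0,n)\ge c\lfloor n/k\rfloor$, and $v'\Gamma v>0$. ■

For a small $\nu\in(0,\frac1{10}]$, let $E_n\in\mathcal G_n$ be the event that $\zeta_k\le n^\nu$ for all $k\le n$ and

$$|S_b(k,k')-(k'-k)\lambda_b|\le n^\nu\sqrt{k'-k}\qquad\text{for all }b\text{ and }0\le k<k'\le n.$$

By Lemma 1, $P(E_n^c)$ decreases faster than every power of $n$.

**Lemma 2**
*There is $\kappa_0\in(0,\frac14)$ such that, for every dyadic $n$, $S$ can be coupled with $B$ so that*
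$$P\Big(\sup_{t\le n}|S(0,\lfloor t\rfloor)-B(t)|>n^{1/2-\kappa_0}\Big)\le Cn^{-\kappa_0}.$$

**Proof:**
Use (2.6) with $k\asymp\sqrt n$, and replace the independent summands one by one by Gaussian vectors with covariance $k\Gamma$. For test functions $f$ whose derivatives of orders one to three are bounded by one, Taylor's formula gives

$$|Ef(S(0,n)/\sqrt n)-Ef(B(1))|\le Cn^{-1/4}.$$

Smoothing a Lipschitz function at scale $n^{-1/12}$ shows that the two laws have $L_1$-Wasserstein distance $O(n^{-1/12})$.

Cut $[0,n]$ into a dyadic number $J\asymp n^{1/13}$ of equal pieces. Couple $S$ over each piece optimally with a Gaussian increment, independently for different pieces, and fill in Brownian bridges. The sum of the coupling errors has mean at most

$$CJ(n/J)^{1/2-1/12}\le Cn^{1/2-1/26}.$$

Take $\nu=1/60$. Outside an event whose probability is smaller than every power of $n$, the defects (2.5) and the oscillations of $S$ and $B$ within the pieces contribute $O(n^{1/2-1/26+\nu})$. Markov's inequality gives the claim with $\kappa_0=1/60$. ■

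Write $D(t)=D(0,S(0,\lfloor\cdot\rfloor);t)$.

**Lemma 3**
*If all $\lambda_b<0$, then $|\Phi_{0,n}(\mathbf 1)|\le e^{-cn}$ on $E_n$ for large $n$. If $\max_b\lambda_b=0$, then on $E_n$*
$$\big|\log|\Phi_{0,t}(\mathbf 1)|+\min_bD_b(t)\big|\le Cn^{2\nu},\qquad t=0,\dots,n.$$

**Proof:**
Call each block, and each single index outside the blocks, a *part*. Let $\Pi_a$ set the coordinates outside the part $a$ to zero. Subadditivity gives

$$\Phi_{0,t}(\mathbf 1)\le\sum_{a_0,\dots,a_t}\Pi_{a_0}G_1\Pi_{a_1}\cdots G_t\Pi_{a_t}\mathbf 1 .$$

By transitivity, a sequence with a nonzero term never returns to a part it has left, and it can stay only in blocks. It therefore moves at most $d$ times, and there are at most $(Cn)^d$ such sequences. On $E_n$, the logarithm of the norm of a term is at most $Cn^\nu$ plus the sum of the $S_a(k,k')$ over its stays $[k,k']$. This proves the first claim.

If $\lambda_a<0$ and $\lambda_b=0$, then on $E_n$

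$$S_a(k,k')-S_b(k,k')\le\lambda_a(k'-k)+2n^\nu\sqrt{k'-k}\le Cn^{2\nu}.$$

So at a total cost of $Cn^{2\nu}$ we may assign each noncritical stay and each move to the most recent critical block of the sequence. An initial segment is assigned to the first critical block, or to an arbitrary one if none occurs. The result is a chain as in (2.2). With (2.5) we get $\log|\Phi_{0,t}(\mathbf 1)|\le-\min_bD_b(t)+Cn^{2\nu}$.

Conversely, take a chain and integer times attaining $\min_bD_b(t)$, and delete the stays of length zero. Spend the first step of each remaining stay on entering its block. The left inequality in (2.1), together with (2.4) and (2.5), gives the opposite bound. ■

Let $u(t,y)$ be the probability that all components of $D(y,B;\cdot)$ stay positive on $[0,t]$, and put $u(t)=u(t,\mathbf 1)$. By Brownian scaling,

$$u(t,r\mathbf 1)=u(t/r^2),\qquad u(t)=P(W<t^{-1/2}).$$

**Lemma 4**
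*Let $\max_b\lambda_b=0$. There is $\theta\in[\frac12,\infty)$ with $u(t)\asymp(1+t)^{-\theta}$. Consequently*
$$u(t,y)\le C(|y|^2/t)^\theta.\tag{2.7}$$
*For $t\ge1$, $\varrho\ge\max(1,|y|)$ and $0<\delta\le1$,*
$$u(t,y+\delta\mathbf 1)-u(t,y)\le C\varrho^{2\theta+1}\delta^{1/6}t^{-\theta}.\tag{2.8}$$

**Proof:**
Consider $Z_k=2^{-k/2}D(\mathbf 1,B;2^k-1)$, killed when a component of $D$ reaches zero. By (D1) and scaling, this is a homogeneous Markov chain on $\mathcal C$ with transition $y\mapsto D(y,B;1)/\sqrt2$. It survives $k$ steps with probability $u_k=u(2^k-1)$. Functions of $Z_k$ are set to zero after killing. We use a drift argument of the kind known for quasi-stationary distributions (cf. Champagnat and Villemonais(2023)).

Let $\mathcal C_\delta=\{y\in\mathcal C:\delta\mathbf 1\le y\le\delta^{-1}\mathbf 1\}$. The segment from $y\in\mathcal C_\delta$ to $\frac32\sqrt2\,\mathbf 1$ lies in $\mathcal C$. Since $\Gamma$ is positive definite, $y-B$ follows this segment closely with probability bounded below. By (D2) and (D3), the chain moves from any point of $\mathcal C_\delta$ to $\{\mathbf 1\le y\le2\cdot\mathbf 1\}$ with probability at least some $c_\delta\in(0,1)$. Put $\mu=c_{1/2}$.

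Let $V(y)=1+|y|^r$, where $r$ is any number with $2^{-r/2}\le\mu/4$. We have $|Z_1|\le(|y|+2\ell\sup_{[0,1]}|B|)/\sqrt2$, so $E_yV(Z_1)\le\frac\mu2V(y)$ for large $|y|$. If $\min_by_b<\delta$, then (D3) bounds the probability of surviving one step by $C\delta$. For bounded $|y|$, the Cauchy–Schwarz inequality then gives $E_yV(Z_1)\le C\sqrt\delta$. Hence, for a sufficiently small $\delta\le\frac12$,

$$E_yV(Z_1)\le\tfrac\mu2V(y)+C\,1_{\mathcal C_\delta}(y).$$

Put $v_k=EV(Z_k)$ and $p_k=P(Z_k\in\mathcal C_\delta)$. Then $p_0=1$, $v_{k+1}\le\frac\mu2v_k+Cp_k$ and $p_{k+j}\ge c_\delta\mu^jp_k$. Iteration yields

$$p_k\le u_k\le v_k\le C\sum_{j=0}^k(\mu/2)^jp_{k-j}\le Cp_k.\tag{2.9}$$

In particular $u_{k+j}\ge c\mu^ju_k$, so that $u(t/\varrho^2)\le C\varrho^ru(t)$ for $\varrho\ge1$. By monotonicity and scaling, $u(t,y)\le CV(y)u(t)$. The Markov property and (2.9) now give

$$u_{k+j}\le Cv_ku_j\le Cu_ku_j,\qquad u_{k+j}\ge u_{k+1+j}\ge c_\delta p_ku_j\ge cu_ku_j.$$

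Fekete's lemma, applied to $\log(Cu_k)$ and $\log(cu_k)$, shows that $u_k\asymp2^{-\theta k}$ for a finite $\theta$. Comparison with one Brownian coordinate gives $\theta\ge\frac12$. Inequality (2.7) follows from $y\le|y|\mathbf 1$.

For (2.8), put $a=\min_by_b$. If $a\le\delta^{1/3}$, the process started at $y+\delta\mathbf 1$ survives until time $\frac12$ with probability at most $C\delta^{1/3}$. The Markov property, (2.7) and the Cauchy–Schwarz inequality give $u(t,y+\delta\mathbf 1)\le C\varrho^{2\theta}\delta^{1/6}t^{-\theta}$.

Let $a>\delta^{1/3}$. By (D2), the pairs $(y,z)$ for which $D$ stays positive form a convex set. Gaussian measures are log-concave (Borell(1974)), so $u(t,\cdot)$ is log-concave. Therefore

$$\log\frac{u(t,y+\delta\mathbf 1)}{u(t,y)}\le\frac{2\delta}a\log\frac{u(t,y)}{u(t,y-\frac a2\mathbf 1)}\le\frac{2\delta}a\log\frac{u(t/\varrho^2)}{u(4t/a^2)}\le\frac{C\delta\varrho}{a^2}\le C\varrho\delta^{1/3}.$$

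The left side of (2.8) is at most this logarithm times $u(t,y+\delta\mathbf 1)$, and (2.7) completes the proof. ■

The next lemma transfers the Brownian estimate to the discrete system. It loses only constants, which is needed to decide the case $\theta=1$. Put $\underline D_n=\min_{n\le t\le2n}\min_bD_b(t)$.

**Lemma 5**
*Let $\max_b\lambda_b=0$ and $0<\kappa\le\kappa_0$. Choose $\nu$ sufficiently small and then a dyadic $n_0$ sufficiently large. Let $N>n_0$ be dyadic, and let $U_n\in\mathcal G_n$ be decreasing events, indexed by the dyadic $n\in[n_0,N]$. Suppose that for $n<N$, on $U_n\cap E_{2n}$,*
$$\underline D_n>n^{1/2-\kappa}\ \Longrightarrow\ U_{2n}\ \Longrightarrow\ \underline D_n>-n^{1/2-\kappa}.\tag{2.10}$$
*Then $P(U_N)\le CN^{-\theta}$. If $U_{n_0}=E_{n_0}$, then also $P(U_N)\ge cN^{-\theta}$. The constants may depend on $\kappa,\nu,n_0$, but not on $N$ or on the events.*

**Proof:**
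Put $I_n=E\{u(N-n,D(n));U_n\}$ for $n<N$, and $I_N=P(U_N)$. Fix $n<N$. By Lemma 2, couple $S(n,n+\cdot)$ with $B$, independently of $\mathcal G_n$. For $\delta=C_1n^{1/2-\kappa}$ define

$$D^\pm(t)=D(D(n),B;t)\pm\delta\mathbf 1,$$
$$\Xi^\pm=1\{D^\pm>0\text{ on }[0,n]\}\,u(N-2n,D^\pm(n)),\qquad \Xi=1_{U_{2n}}\,u(N-2n,D(2n)).$$

The last factor of $\Xi$ is omitted if $2n=N$. Then

$$E\Xi=I_{2n},\qquad E\{\Xi^\pm\mid\mathcal G_n\}=u(N-n,D(n)\pm\delta\mathbf 1).$$

Suppose that $U_n\cap E_{2n}$ occurs and that the coupling succeeds. For a large $C_1$, properties (D1), (D2) and (2.5) give

$$|D(n+t)-D(D(n),B;t)|\le\delta-n^{1/2-\kappa},\qquad t\le n.$$

By (2.10) and monotonicity, $\Xi^-\le\Xi\le\Xi^+$ on this event.

By (2.7), each of the three variables is at most

$$CN^{-\theta}\Big(n+\sup_{t\le2n}|D(t)|^2+\sup_{t\le n}|B(t)|^2\Big)^\theta.$$

The bracket has moments of polynomial growth in $n$. Three errors remain.

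* The event that $E_{2n}$ fails or that $\sup_{t\le n}|B(t)|>n^{1/2+\nu}$ has probability smaller than every power of $n$. It contributes at most $CN^{-\theta}n^{-1}$.
* Outside that event the bound above is $CN^{-\theta}n^{\theta+2\theta\nu}$. Failure of the coupling is independent of $U_n$, so it contributes at most $CN^{-\theta}n^{\theta+2\theta\nu-\kappa}P(U_n)$.
* If $|D(n)|\le Cn^{1/2+\nu}$, scaling and (2.8) show that $u(N-n,D(n)\pm\delta\mathbf 1)$ differs from $u(N-n,D(n))$ by at most $CN^{-\theta}n^{\theta+(2\theta+1)\nu-\kappa/6}$.

Put $a_n=n^\theta P(U_n)$. For small $\nu$, summing the resulting bounds on $|I_{2n}-I_n|$ gives

$$|a_N-N^\theta I_{n_0}|\le C\sum_{\substack{n_0\le n<N\\ n\text{ dyadic}}}\big(n^{-\kappa/7}a_n+n^{-1}\big),\tag{2.11}$$

where $C$ does not depend on $n_0$. The same inequality holds for every smaller horizon. By (2.7), $N^\theta I_{n_0}\le Cn_0^{\theta+2\theta\nu}$. The discrete Gronwall inequality yields $a_n\le Cn_0^{\theta+2\theta\nu}$ for all $n\le N$, which is the upper bound.

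By Lemma 2, (D2) and (D3), $P(D(n_0)\ge\sqrt{n_0}\,\mathbf 1)\ge c$ for all large $n_0$. If $U_{n_0}=E_{n_0}$, it follows that $N^\theta I_{n_0}\ge cN^\theta u(N/n_0)\ge cn_0^\theta$. The right side of (2.11) is $O(n_0^{\theta+2\theta\nu-\kappa/7})=o(n_0^\theta)$. This gives the lower bound. ■

**Theorem 1 (Return Probabilities)**
*Assume (A.1)–(A.3), and let $Q\subset\mathbb R^d$ be a cube. If $\theta<\infty$, then*
$$ct^{-\theta}\le P(x(t)\in Q)\le Ct^{-\theta}\qquad\text{for all }t>q.$$
*The constants depend on $h$ only through $g,L,\beta$. If $\theta=\infty$, the probability decreases faster than every power of $t$.*

**Proof:**
Let $X(t)$ be the vector of squared components of $x(t+1)$. By Young's inequality, $h_i\le(1+\vartheta)g_i+C\vartheta^{-\beta/(1-\beta)}$ for all $\vartheta\in(0,1]$. By induction, $p$ steps of the model take $X$ to a vector $X'$ with

$$G(X)\vee L^{-1}w\le X'\le(1+\vartheta)^p\big(G(X)+C\vartheta^{-\beta/(1-\beta)}w\big).$$

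The same induction gives $G(X(0))\le Cw$.

Number the $n$ stretches of length $p$ backwards in time, and use $\vartheta=(1+k)^{-2}$ in stretch $k+1$. With $\Psi_k=|\Phi_{0,k}(w_{k+1})|$ and $\alpha=2\beta/(1-\beta)$ we obtain

$$L^{-1}\max_{k<n}\Psi_k\le|X(np)|\le C\sum_{k<n}(1+k)^\alpha\Psi_k.\tag{2.12}$$

The left inequality holds for every initial state, so it applies to the last $np$ steps before any time. By (A.2), from $\{|X|\le R\}$ the process reaches $Q$ in exactly $j$ steps with probability bounded below, for each $q\le j<q+p$. It therefore suffices to bound from above the probability that the left side of (2.12) is at most $R$, for every $R$, and to bound from below the probability that the right side is at most $R$, for some $R$.

If some $\lambda_b>0$, then $\Psi_{n-1}\ge e^{cn}$ on $E_n$ for large $n$. If all $\lambda_b<0$, the series in (2.12) converges almost surely, by Lemma 3 and the Borel–Cantelli lemma. These two cases are settled.

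Let $\max_b\lambda_b=0$. By Lemma 3, on $E_{2n}$ we have $\log\Psi_k=-\min_bD_b(k)+O(n^{2\nu})$ for $k<2n$, and $D(2n)-D(2n-1)=O(n^\nu)$. For large $n_0$, both families

$$U_n=\{\Psi_k\le LR\text{ for }k<n\},\qquad U_n'=E_{n_0}\cap\{\Psi_k\le(1+k)^{-\alpha-2}\text{ for }n_0\le k<n\}$$

therefore satisfy (2.10). On $U_n'$, the right side of (2.12) is bounded by a constant independent of $n$. Lemma 5 gives $P(U_n)\le Cn^{-\theta}$ and $P(U_n')\ge cn^{-\theta}$ for dyadic $n$. Monotonicity extends both bounds to all $n$. ■

## 2.3 Examples

In the examples no $\lambda_b$ is positive. If $q=1$ and $A$ is triangular with positive diagonal, the blocks are the single assets. Asset $i$ is then critical when $\log A_{ii}+E\log\epsilon_i^2=0$, and $\Gamma$ is proportional to the covariance matrix of the corresponding $\log\epsilon_i^2$.

**Example 1:**
There is one critical block, as happens on the boundary whenever $A$ is primitive. The reflection principle gives $\theta=\frac12$, whatever the number of assets.

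**Example 2:**
No two critical blocks are comparable. This includes Cron's model without interdependence. Then $u(t)$ is the probability that a Brownian motion stays in an orthant. For diagonal $\Gamma$ we get $\theta=\ell/2$.

For $\ell=2$, let $\psi=\arccos\operatorname{corr}(B_1,B_2)$. A linear map that standardizes $B$ turns the quadrant into a wedge of angle $\pi-\psi$. The classical exit exponent of a wedge gives

$$\theta=\frac\pi{2(\pi-\psi)},\qquad\text{so}\qquad\theta\le1\iff\Gamma_{12}\ge0.$$

**Example 3:**
There are two critical blocks, and block 1 spills over into block 2, as in Cron's model without feedback. Consider the triangle in $L_2$ with vertices $0$, $B_1(1)$ and $B_2(1)$. Let $\psi$ and $\xi$ be its angles at $0$ and at $B_1(1)$. Then

$$\theta=\frac12\Big(1+\frac\psi\xi\Big),\qquad\text{so}\qquad\theta\le1\iff\Gamma_{12}\ge\tfrac12\Gamma_{11}.$$

To see this, note that $D_2=1-B_2$, while $D_1$ is $1-B_1$ pushed downwards whenever $D_1=D_2$. Standardize $B$ and use a complex coordinate $z$ in which the ray $\{y_1=0,\,y_2>0\}$ has argument $0$. The ray $\{y_1=y_2>0\}$ then has argument $\xi$, and the push is parallel to $e^{i(\pi-\psi)}$.

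As in Varadhan and Williams(1985), take $v=\operatorname{Im}z^\chi$, here with $\chi=1+\psi/\xi$. This function is harmonic and vanishes on the first ray. On the second ray its derivative along the push is proportional to $\sin((\chi-1)\xi+\pi-\psi)=0$. By Itô's formula and polynomial growth, $v(D)$ stopped at killing is a martingale. Hence

$$v(\mathbf 1)=2^{k\chi/2}Ev(Z_k).$$

Since $\chi\xi=\xi+\psi<\pi$, $v$ is positive on $\mathcal C_\delta$. By (2.9) with $r\ge\chi$, $Ev(Z_k)\asymp2^{-\theta k}$. Thus $\theta=\chi/2$.

Finally, $\psi\le\xi$ holds exactly when the opposite sides satisfy $\operatorname{Var}(B_1-B_2)\le\operatorname{Var}B_2$. This is the stated condition.

**Example 4:**
The components of $\epsilon(t)$ are independent, and $q$ and the spillovers are arbitrary. Then $\Gamma$ is diagonal, and $W\ge\max_b\sup_{t\le1}B_b(t)$ gives $\theta\ge\ell/2$. By Examples 1 to 3, $\theta\le1$ holds exactly when $\ell\le1$, or $\ell=2$ and the two critical blocks are incomparable.

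**Example 5:**
The critical blocks form a chain, and $\Gamma$ is a multiple of the identity. After rescaling, $W$ has the law of the maximum on $[0,1]$ of the largest eigenvalue of an $\ell\times\ell$ Hermitian Brownian motion (O'Connell and Yor(2002)).

Borodin, Ferrari, Prähofer, Sasamoto and Warren(2009) identified this law as that of the largest of $k=\lceil\ell/2\rceil$ positive particles. Their density is proportional to

$$\prod_{i<j}(y_i^2-y_j^2)^2\prod_iy_i^{2\iota}e^{-y_i^2/2},$$

with $\iota=1$ for even $\ell$ and $\iota=0$ for odd $\ell$. Counting powers gives $P(W<r)\asymp r^{\ell(\ell+1)/2}$. Hence $\theta=\ell(\ell+1)/4$.

# Chapter 3. Consistency results

## 3.1 Assumptions on the kernel

**(K.1)** *$K$ is nonnegative and Lipschitz continuous, has compact support, and $K(0)>0$.*

**(K.2)** *The Fourier transform $\hat K$ is integrable.*

A product of triangular kernels satisfies both.

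## 3.2 Uniform Consistency

**Lemma 6**
*Let $\theta\le1$. Divide a cube $Q$ into equal subcubes of side $\gamma$, where $\Lambda_T\gamma^d/\log\Lambda_T\to\infty$. For every $\delta>0$ there are $c,C$ such that, for large $T$ and with probability at least $1-\delta$, every subcube contains between $c\Lambda_T\gamma^d$ and $C\Lambda_T\gamma^d$ of the points $x(1),\dots,x(T)$.*

**Proof:**
Fix $R\ge\max(1,|X(0)|)$. Let $\bar X$ be the squared state of the model with the same innovations, the same starting point and

$$\bar h_i=g_i(u\vee R\mathbf 1)+L(1+g_i(u\vee R\mathbf 1))^\beta.$$

Then $X\le\bar X$, and $\bar h$ satisfies (A.3) with a larger $L$. The times at which $\bar X\le R\mathbf 1$ form a renewal process. By Theorem 1, the number $n_T$ of renewals up to $T$ has mean of order $\Lambda_T$.

Let $\tau$ be a gap between renewals, truncated at $T+1$. Wald's identity gives $E\tau\,E(n_T+1)\le2(T+1)$. By Markov's inequality,

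$$P(n_T<k)\le\frac{kE\tau}{T+1}\le\frac{Ck}{\Lambda_T}.\tag{3.1}$$

Let $\mathcal F_t$ be generated by the innovations up to time $t$. For $t>q$, put $\pi_t=P(x(t)\in Q\mid\mathcal F_{t-q-1})$. We have $\pi_t\ge c$ when $|X(t-q-1)|\le R$, and $E\sum_{t\le T}\pi_t\le C\Lambda_T$. With (3.1), $\sum_{t\le T}\pi_t/\Lambda_T$ is bounded away from zero and infinity in probability.

The conditional density of $x(t)$ given $\mathcal F_{t-q-1}$ is a product of $q$ values of the innovation density and of factors $h_i^{-1/2}$. On $Q$, the arguments of the innovation density are bounded. Moreover $h_i\asymp1+g_i$, and $g_i$ changes by a bounded amount as $x(t)$ ranges over $Q$. So this density varies on $Q$ by a bounded factor. For every subcube $\Delta$,

$$P(x(t)\in\Delta\mid\mathcal F_{t-q-1})\asymp\gamma^d\pi_t.\tag{3.2}$$

For adapted indicators $J_k$ with conditional means $p_k$, the process $\exp\{a\sum J_k-(e^a-1)\sum p_k\}$ is a supermartingale. Apply this with $a=\pm1$ along each residue class modulo $q$. Except with probability $2q\Lambda_T^{-2}$, the count in $\Delta$ lies between $c\gamma^d\sum\pi_t-C\log\Lambda_T$ and $C\gamma^d\sum\pi_t+C\log\Lambda_T$. For large $T$ there are fewer than $\Lambda_T$ subcubes, so a union bound finishes the proof. ■

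**Theorem 2 (Uniform Consistency)**
*Assume (A.1)–(A.3), and let $h$ be continuous.*

*(i) Let $\theta\le1$ and assume (K.1), (K.2). If $\gamma_T\to0$ and $\Lambda_T\gamma_T^{2d}\to\infty$, then for every cube $Q$ and all $i,j$*
$$\operatorname{plim}\ \sup_{x\in Q}|\hat m_{i,j,T}(x)-m_{i,j}(x)|=0.$$

*(ii) Let $\theta>1$, the value $\infty$ included. Let $h'$ satisfy (A.3) and agree with $h$ outside a compact set. Then the laws of the infinite sequence $\{\eta(t)\}_{t\ge1}$ under $h$ and $h'$ are equivalent. In particular, if $h_i(x)\ne h_i'(x)$, no estimator of $m_{i,i}(x)$ is consistent under both, even if $g$ and the innovation law are known.*

**Proof:**
(i) Let $Q'$ be a cube containing $Q$ in its interior. By Lemma 6, with probability arbitrarily close to one, the denominator of (1.2) is at least $c\Lambda_T\gamma_T^d$ throughout $Q$. Put

$$e_t=\big(\eta_i(t)\eta_j(t)-m_{i,j}(x(t))\big)1_{Q'}(x(t)).$$

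These are martingale differences with $\sum_{t\le T}Ee_t^2\le C\Lambda_T$. The Fourier argument of Bierens(1983) gives

$$E\sup_x\Big|\sum_{t\le T}e_tK\Big(\frac{x-x(t)}{\gamma_T}\Big)\Big|\le C\int|\hat K(v)|\,E\Big|\sum_{t\le T}e_te^{iv'x(t)/\gamma_T}\Big|\,dv\le C\sqrt{\Lambda_T}.$$

The stochastic error is therefore $O_p(\Lambda_T^{-1/2}\gamma_T^{-d})$. The remaining error is a weighted average of $m_{i,j}(x(t))-m_{i,j}(x)$ over points with $|x(t)-x|\le C\gamma_T$. It tends to zero by uniform continuity.

(ii) The likelihood ratio of the first $T$ observations is a product of positive, finite factors. A factor equals one unless $x(t)$ lies in the compact set. By Theorem 1 and the Borel–Cantelli lemma, this happens finitely often, almost surely under each law. So the ratio has a positive, finite limit under both laws, and they are equivalent. Convergence in probability under one law then implies convergence to the same limit under the other. ■

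## 3.3 The Rate of Convergence

We add the following assumptions, for a number $s>0$ and a cube $Q$.

**(A.4)** *The $h_i$ lie in a fixed Hölder ball of order $s$ on a cube $Q'$ containing $Q$ in its interior, and $E|\epsilon|^r<\infty$ for some $r>4+2d/s$.*

**(A.5)** *The Kullback–Leibler divergence of the law of $(e^\delta\epsilon_1,\epsilon_2,\dots,\epsilon_m)$ from that of $\epsilon$ is $O(\delta^2)$ as $\delta\to0$.*

Nondegenerate Gaussian innovations satisfy (A.5). Let $\tilde m_{i,j,T}$ be the local polynomial version of (1.2) of degree $\lceil s\rceil-1$. For $s\le1$ it is (1.2) itself.

**Theorem 3**
*Assume (A.1)–(A.4), (K.1) and $\theta\le1$. Let $\gamma_T=(\log\Lambda_T/\Lambda_T)^{1/(2s+d)}$. Then, uniformly in $h$ for fixed $g,L,\beta$,*
$$\sup_{x\in Q}|\tilde m_{i,j,T}(x)-m_{i,j}(x)|=O_p\Big(\Big(\frac{\log\Lambda_T}{\Lambda_T}\Big)^{s/(2s+d)}\Big).$$
*Under (A.5) this rate is minimax optimal. For every Hölder neighbourhood of $h$ there is $c>0$ such that, for large $T$, every estimator of $m_{1,1}$ has uniform error at least $c\gamma_T^s$ on $Q$ with probability at least $\frac12$ under some member of the neighbourhood.*

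Here $\Lambda_T\asymp T^{1-\theta}$ for $\theta<1$, and $\Lambda_T\asymp\log T$ for $\theta=1$.

**Proof:**
Write $\gamma=\gamma_T$ and $\Lambda=\Lambda_T$. Apply Lemma 6 to $Q'$, with subcubes whose side is a small multiple of $\gamma$. A polynomial in $(x(t)-x)/\gamma$ with coefficient norm one is bounded away from zero on some subcube on which the kernel exceeds $K(0)/2$. Hence the local design matrices have eigenvalues of order $\Lambda\gamma^d$, uniformly on $Q$. The bias is then $O(\gamma^s)$.

It remains to show that

$$\sup_{x\in Q}\Big|\sum_{t\le T}e_t\,f\big((x(t)-x)/\gamma\big)\Big|=O_p(\Lambda\gamma^{d+s})$$

for Lipschitz functions $f$ with compact support. Truncate $\epsilon_i(t)\epsilon_j(t)$ at $\gamma^{-s}$. The expected number of visits to $Q'$ at which the truncation acts is $O(\Lambda\gamma^{sr/2})$, which tends to zero by (A.4). Recentring changes each term by $O(\gamma^s)$.

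For a martingale with increments bounded by $H$, the probability that it exceeds $z$ while its predictable variation is at most $V$ is at most $\exp\{-z^2/(2V+2Hz)\}$ (Freedman(1975)). We take $H=C\gamma^{-s}$, $V=C\Lambda\gamma^d$ and $z=C_2\Lambda\gamma^{d+s}$. Since $\Lambda\gamma^{d+2s}=\log\Lambda$, the bound is an arbitrarily large negative power of $\Lambda$ when $C_2$ is large. A union bound over a grid of mesh $\gamma^{2s+d+1}$ and the Lipschitz property of $f$ complete the upper bound.

For the lower bound, take $J\asymp\gamma^{-d}$ rescaled smooth bumps $\omega_j\ge0$ of height one and width $\gamma$, with disjoint supports in $Q$. The $j$-th alternative replaces $h_1$ by $h_1\exp(2a\gamma^s\omega_j)$. For small $a>0$ the alternatives lie in the given neighbourhood and satisfy (A.3) with a common constant. Their functions $m_{1,1}$ are $ca\gamma^s$ apart.

By the chain rule, (A.5), (3.2) and Theorem 1, the divergence of each alternative from the original model is at most

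$$Ca^2\gamma^{2s}\cdot\gamma^d\Lambda=Ca^2\log\Lambda.$$

For small $a$ this is below $\frac1{10}\log J$. Fano's lemma gives the assertion. ■

# Chapter 4. Nearly Critical Models

Exact criticality is a special property, but $\theta$ also describes the stable models nearby. Let $g$ satisfy $\max_b\lambda_b=0$, with exponent $\theta$. For $\delta\in(0,1)$, let $h^\delta$ satisfy (A.3) with leading terms $e^{-\delta}g_i$ and fixed $L,\beta$. Since $p\ge q$, the associated maps satisfy

$$e^{-p\delta}G\le G^\delta\le e^{-\delta}G,\qquad e^{-p\delta}w\le w^\delta\le w.\tag{4.1}$$

All Lyapunov exponents are now negative, so Chapter 3 applies with $\Lambda_T=T$. The share of observations that fall in a given cube is nevertheless small.

**Theorem 4**
*Under (A.1) and (A.2), for every cube $Q$, both $\liminf_tP(x(t)\in Q)$ and $\limsup_tP(x(t)\in Q)$ in the model $h^\delta$ equal $\delta^{2\theta+o(1)}$ as $\delta\downarrow0$.*

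**Proof:**
By (4.1), with $\Psi_k$ taken from the critical model, (2.12) becomes

$$L^{-1}\max_{k<n}e^{-p\delta(k+1)}\Psi_k\le|X(np)|\le C\sum_{k<n}(1+k)^\alpha e^{-\delta k}\Psi_k.$$

Fix a small $\kappa>0$. The events $\{\Psi_k\le LRe^{p\delta(k+1)}\text{ for }k<n\}$ satisfy (2.10) as long as $n\le c\delta^{-2/(1+2\kappa)}$. Lemma 5 gives the upper bound $C\delta^{2\theta/(1+2\kappa)}$.

For the lower bound, take a dyadic $N\asymp\delta^{-2-\kappa}$ and the event $U_N'$ from the proof of Theorem 1. The event $U_N'\cap\bigcap_{n\ge N}E_n$ has probability at least $cN^{-\theta}$ for small $\delta$. On it, $\log\Psi_k\le Ck^{1/2+\nu}$ for $k\ge N$, while $\delta k\ge ck^{(1+\kappa)/(2+\kappa)}$. For small $\nu$, the series above is then bounded uniformly in $\delta$ and $n$. Passing to $Q$ as in Theorem 1 gives the lower bound $c\delta^{(2+\kappa)\theta}$. Let $\kappa\downarrow0$. ■

**Example 6:**
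Take five assets with one lag and i.i.d. innovation components, and leading terms $e^{-\delta}g_i$ such that every block of $g$ is critical. The long-run share of observations in $Q$ is

* $\delta^{1+o(1)}$ if all assets spill over into each other,
* $\delta^{5+o(1)}$ if there are no spillovers,
* $\delta^{15+o(1)}$ if the spillovers run one way along a chain.
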